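# The Hypothesis Complexity of Silver and Near-Silver Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergence certificate for a first-order method combines interpolation inequalities with a sum of squares. Recent work simplifies such certificates by minimizing the number of inequalities used, possibly after relaxing the target rate. We determine, up to constant factors, how far this can go for gradient descent with silver stepsizes on smooth convex functions. We consider $n=2^k$ iterates and certificates built from the inequalities between the iterates and a minimizer.

For the silver schedule, $\Theta(n\log n)$ inequalities are necessary and sufficient. Relaxing the target does not change this order, even if the true rate $\Theta(n^{-1.2715\ldots})$ is replaced by $\exp(\sqrt n)$. Certificates with $O(n)$ inequalities prove only bounds that grow exponentially in $n$.

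A small change to the method does help. If the excess of each normalized stepsize over one may change by a relative amount $\varepsilon\le 1/2$, the least number of inequalities that certifies the silver rate within a factor $1+\varepsilon$ is $\Theta(n\log\min\{n,1/\varepsilon\})$. In particular, a slightly damped schedule attains the silver rate, up to that factor, with a certificate of linear size.

## 1 Introduction

When a proof resists simplification, either a simpler argument has been missed or none exists. Search procedures can find missed arguments, but ruling them out at every horizon requires a lower bound.

Performance estimation problems (PEPs) [4, 9] make such lower bounds meaningful in first-order optimization. Their dual certificates express a worst-case guarantee as a nonnegative combination of interpolation inequalities and squares. Berg Thomsen, Upadhyaya, Goujaud, Dieuleveut and Taylor [3] call the number of inequalities used the *hypothesis complexity*. They reduce it by sparse optimization, aided by relaxed targets and intermediate lemmas. Their multi-step examples lead to patterns with a bounded number of inequalities per iteration.

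We ask whether acceleration by long steps admits equally simple proofs. Let $f:\mathbb R^d\to\mathbb R$ be convex and $1$-smooth, with minimizer $x_\star$ and minimum $f_\star$. For $n=2^k$ and $k\ge1$, consider

$$x_{i+1}=x_i-(1+\mu_i)\nabla f(x_i),\qquad i=1,\dots,n-1. \tag{GD}$$

Let $\sigma=1+\sqrt2$, and let $2^{\nu(i)}$ be the largest power of two dividing $i$. The silver schedule of Altschuler and Parrilo [1, 2] is $\mu_i=\sigma^{\nu(i)-1}$. Its tight guarantees are [10, Theorem 5.2]

$$f(x_n)-f_\star\le\rho_k\|x_1-x_\star\|^2,\qquad \|\nabla f(x_n)\|\le\sigma^{-k}\|x_1-x_\star\|,\qquad \rho_k\triangleq\frac1{4\sigma^k-2}.$$

Call a schedule **$\varepsilon$-silver** if $|\mu_i/\sigma^{\nu(i)-1}-1|\le\varepsilon$ for every $i$.

**Contributions.** All statements concern $n=2^k$ and the certificates defined in Section 2. **(i)** We identify $\frac n2\log_2n$ inequalities that occur in every certificate of the tight gradient bound above. **(ii)** For the silver schedule, we show that $\Omega(n\log n)$ inequalities are needed to certify any function-value rate up to $\exp(\sqrt n)$. **(iii)** For $0<\varepsilon\le1/2$, we construct an $\varepsilon$-silver schedule whose rate $(1+\varepsilon)\rho_k$ has a certificate with $O(n\log(1/\varepsilon))$ inequalities. **(iv)** We prove that the optimal count over all $\varepsilon$-silver schedules is $\Theta(n\log\min\{n,1/\varepsilon\})$.

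**Related work and scope.** The recursive gluing argument of [2] joins two certificates and adds $O(n)$ multipliers, which gives $O(n\log n)$ inequalities in total. It was developed further in [5, 10, 12]. Lemma 4 below is a version of this argument that keeps a square created by damping. The new step is to use that square to discard most of the inequalities. We are not aware of an earlier linear-size certificate for the silver rate, or of an earlier superlinear lower bound for certificates of the silver schedule.

Following [8, 11], Jeong and Hong [7] proved that the order $n^{-\log_2\sigma}$ is optimal for predetermined stepsizes. Trajectories with constant gradient between selected long steps come from that line of work. In particular, [7] uses an invariance under splitting at the silver proportions and a construction on four consecutive intervals, both related to Appendix B. Those works construct actual convex functions, on which the silver guarantee always holds. Our data violate the inequalities that a certificate omits, and we make the effects of these violations multiply.

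Our constants are large and not optimized, so the linear-size result is of asymptotic interest. Its support is explicit, while its multipliers come from duality. We do not treat residual complexity or proofs that sample additional points.

**Organization.** Section 2 defines certificates and states the main theorem. Section 3 gives the lower bounds, and Section 4 gives the sparse construction. Appendices A–C contain the deferred proofs.

**Notation.** We normalize $x_\star=0$ and $f_\star=0$. The letter $C$ denotes a positive absolute constant that may change between occurrences. We write $a_-=\max\{-a,0\}$ and use $1/0=\infty$.

## 2 Proof structures for gradient descent

### 2.1 Certificates and their complexity

*Data* consist of arbitrary vectors $x_1,g_1,\dots,g_n$ and scalars $f_1,\dots,f_n$, with $x_{i+1}\triangleq x_i-(1+\mu_i)g_i$ and $g_\star=0$. For labels $i,j\in\{1,\dots,n,\star\}$, set

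$$H_{ij}\triangleq f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2 .$$

The data come from a $1$-smooth convex function if and only if all $H_{ij}\ge0$ [9]. A *certificate of rate $\rho$* is an identity, valid for all data,

$$\rho\|x_1\|^2-f_n=\sum_{i\ne j}\lambda_{ij}H_{ij}+\mathcal R,\qquad\lambda_{ij}\ge0, \tag{Proof}$$

where $\mathcal R$ is a sum of squared norms of linear combinations of $x_1,g_1,\dots,g_n$. Its *support* is $\{(i,j):\lambda_{ij}>0\}$, and its hypothesis complexity is the size of the support. We use the following standard form of duality.

**Lemma 1 (Testing a support).** *Let all $\mu_i>0$. A set $E$ of pairs contains the support of a certificate of rate $\rho$ if and only if $f_n\le\rho\|x_1\|^2$ for all data satisfying $H_{ij}\ge0$ on $E$.*

Let $h_\star(n,\varepsilon,\bar\rho)$ be the least hypothesis complexity over all $\varepsilon$-silver schedules and all their certificates of rate at most $\bar\rho$.

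**Theorem 1 (Hypothesis complexity near the silver schedule).** *For $n=2^k\ge2$, $0\le\varepsilon\le1/2$ and $(1+\varepsilon)\rho_k\le\bar\rho\le\exp(\sqrt n)$,*

$$h_\star(n,\varepsilon,\bar\rho)=\Theta\big(n\log\min\{n,1/\varepsilon\}\big),$$

*with absolute implied constants.*

Appendix A proves Lemma 1 and deduces Theorem 1 from Theorems 2 and 3 below.

**Remark 1 (Intermediate lemmas).** Suppose the hypothesis list is enlarged, as in [3], by lemmas that each follow from at most $r$ interpolation inequalities and arbitrary squares. Expanding the lemmas shows that our lower bounds lose at most a factor $r$. The bounds do not restrict lemmas of unbounded size, such as the induction hypothesis of a recursive proof.

### 2.2 Dyadic blocks

Put $y_i=x_i-g_i$ and $\varphi_i=f_i-\frac12\|g_i\|^2$, so that $y_\star=0$ and $\varphi_\star=0$. This is the usual passage to a relaxed proximal point method (see [10]). It gives

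$$H_{ij}=\varphi_i-\varphi_j-\langle g_j,y_i-y_j\rangle,\qquad x_{i+1}=y_i-\mu_ig_i. \tag{1}$$

A *block* of level $\ell$ is a set $I=\{p2^\ell+1,\dots,(p+1)2^\ell\}$ contained in the root block $[n]=\{1,\dots,n\}$, where $p$ is an integer. Write $e(I)$ for its last index and $u_I$ for its first iterate. Define $w_i^I=1+\mu_i$ for $i<e(I)$, and $w^I_{e(I)}=1$. Then

$$u_I-y_{e(I)}=\sum_{i\in I}w_i^Ig_i,\qquad s_I\triangleq\sum_{i\in I}w_i^I. \tag{2}$$

A block $A$ of positive level has a left half $A^-$, a right half $A^+$, and a midpoint $m(A)=e(A^-)$. We have $s_A=s_{A^-}+\mu_{m(A)}+s_{A^+}$. Since $\sigma^2=2\sigma+1$, every level-$\ell$ block of an $\varepsilon$-silver schedule satisfies $|s_I/\sigma^\ell-1|\le\varepsilon$.

A *forward pair* of $I$ is a pair $(m(A),b)$, where $A\subseteq I$ is a block and $b\in A^+$. A block of level $K$ has $K2^{K-1}$ forward pairs.

## 3 Lower bounds from missing hypotheses

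### 3.1 One missing inequality

A *run* on a block $I$ is a family of vectors $(g_i)_{i\in I}$, completed by the recurrence in (1), the terminal condition $y_e=0$ for $e=e(I)$, and the values $\varphi_i=\langle g_i,y_i\rangle$. Thus

$$y_i=\mu_ig_i+\sum_{t\in I,\,t>i}w_t^Ig_t\quad(i<e),\qquad u=\sum_{t\in I}w_t^Ig_t,\qquad H_{ij}=\langle g_i-g_j,y_i\rangle, \tag{3}$$

where $u=u_I$. For the silver schedule, a constant unit gradient on a block of level $K$ gives $\|u\|=\sigma^K$. This attains the tight gradient bound. Omitting any one forward pair allows a smaller $\|u\|$.

**Lemma 2 (Gain from one omission).** *There is an absolute $\varepsilon_0>0$ such that every $\eta\in(0,1/4]$ admits $\kappa_\eta\in(0,1)$ with the following property. Let the schedule be $\varepsilon$-silver with $\varepsilon\le\varepsilon_0$, and let $(m,b)$ be a forward pair of a block $I$ of level $K\ge1$. Then some run on $I$ satisfies:*

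1. *$H_{ij}\ge0$ for all $i,j\in I$ with $(i,j)\ne(m,b)$;*
2. *$\|g_e\|=1$, and $\|g_j-g_e\|\le\eta$ for all $j\in I$;*
3. *$\|u\|^2\le(1+C\varepsilon-\kappa_\eta^K)\sigma^{2K}$.*

The proof is in Appendix B.2. It has the following consequence at every horizon $n=2^k$.

**Corollary 1 (Indispensable inequalities).** *For the silver schedule, every identity of the form* (Proof) *with left-hand side $\sigma^{-2k}\|x_1\|^2-\|g_n\|^2$ uses all $\frac n2\log_2n$ forward pairs of $[n]$.*

*Proof.* Apply Lemma 2 with $I=[n]$, $\varepsilon=0$ and $\eta=1/4$. The gradients have nonnegative pairwise inner products, so $H_{i\star}=\langle g_i,y_i\rangle\ge0$. Also $H_{\star j}=0$. The left-hand side is negative, and only $H_{mb}$ can be negative on the right. ∎

### 3.2 Accumulating the gains

A sparse certificate omits a forward pair in many small blocks. To combine their gains, we must also satisfy the inequalities between different blocks. We do this by making the final gradient of each run orthogonal to its initial point.

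Given a set $E$ of pairs, call a block *deficient* if $E$ omits a forward pair of its first quarter.

**Lemma 3 (Orthogonal runs).** *There are absolute constants $\varepsilon_1,\kappa\in(0,1)$ with the following property. Let the schedule be $\varepsilon$-silver with $\varepsilon\le\varepsilon_1$. For every set $E$ and every block $B$ of level $K+2\ge3$, some run on $B$ with $\|g_e\|=1$ and $u\neq0$ satisfies:*

1. *$H_{ij}\ge0$ for $(i,j)\in E\cap B^2$;*
2. *with $\hat u=u/\|u\|$, for all $i,j\in B$,*
$$\langle\hat u,g_e\rangle=0,\quad\langle\hat u,g_j\rangle\ge0,\quad\langle y_i,g_e\rangle\ge0,\quad\langle g_j,g_e\rangle\ge-\tfrac38,\quad0\le\langle y_i,\hat u\rangle\le\tfrac{21}{20}\langle g_i,y_i\rangle;$$
3. *$\|u\|^2\le\big(1+C\varepsilon-\kappa^K\mathbf 1_{B\text{ deficient}}\big)\sigma^{2K+4}$.*

The proof is in Appendix B.3.

**Theorem 2 (Sparse certificates give exponential bounds).** *There is an absolute $\gamma\in(0,1/2]$ with the following property. Let $1\le K\le k-2$ be an integer, and let the schedule be $\varepsilon$-silver with $\varepsilon\le\gamma^K$. Every certificate with at most $Kn/16$ hypotheses has rate*

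$$\rho\ge\tfrac12\sigma^{-2k}\exp(\gamma^Kn).$$

*Proof.* Let $E$ be the support. Divide $[n]$ into blocks $B_1,\dots,B_M$ of level $K+2$, where $M=n/2^{K+2}$. At least half are deficient, since otherwise $|E|>(M/2)K2^{K-1}=Kn/16$.

Take the run from Lemma 3 on each $B_r$, and denote its initial point by $u^r$. Choose orthonormal vectors $\omega_0,\dots,\omega_M$. Embed run $r$ isometrically so that $\hat u=-\omega_{r-1}$ and $g_e=\omega_r$. Place its remaining directions in a subspace orthogonal to all the $\omega$'s and to all other runs. Scale its vectors by $c_r$, where

$$c_1\|u^1\|=1,\qquad c_{r+1}\|u^{r+1}\|=\mu_{e(B_r)}c_r .$$

The runs now obey the recurrence in (1) across block boundaries. With $\varphi_i=\langle g_i,y_i\rangle$, they form data with $\|x_1\|=1$ and $f_n=c_M^2/2$. Since $\mu_{e(B_r)}\ge(1-\varepsilon)\sigma^{K+1}$, we have $c_r/c_{r+1}\le(1+C\varepsilon)\sigma\le5/2$ when $\gamma$ is small.

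We check that $H_{ij}=\langle g_i,y_i\rangle-\langle g_j,y_i\rangle\ge0$ on $E$. Within a block this is Lemma 3. That lemma also gives $\langle g_i,y_i\rangle\ge0$, which settles pairs involving $\star$ and pairs in nonadjacent blocks. For pairs between $B_r$ and $B_{r+1}$,

$$\langle g_j,y_i\rangle=\langle g_j,\omega_r\rangle\langle y_i,\omega_r\rangle.$$

If $i\in B_r$, this product is nonpositive. If $i\in B_{r+1}$, it is at most

$$\frac38c_r\cdot\frac{21}{20}\frac{\langle g_i,y_i\rangle}{c_{r+1}}\le\frac{63}{64}\langle g_i,y_i\rangle .$$

Hence $\rho\ge c_M^2/2$. Because $\sum_{r<M}\nu(r)=M-1-\log_2M$, the product of the silver values of $\mu$ at the $M-1$ boundaries is $\sigma^{M(K+2)-k}$. Therefore

$$c_M^2=\frac{\prod_{r<M}\mu_{e(B_r)}^2}{\prod_{r\le M}\|u^r\|^2}\ge\sigma^{-2k}\exp\big(M(\kappa^K/2-C\varepsilon)\big).$$

For small enough $\gamma$, the exponent is at least $M\kappa^K/4\ge\gamma^Kn$. ∎

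In particular, for the silver schedule and any fixed $D$, certificates with at most $Dn$ hypotheses have rates that grow exponentially in $n$.

## 4 Linear-size certificates from damped stepsizes

### 4.1 The damped schedule

For $0\le\varepsilon\le1/2$, set $s_0=1$ and define, for $\ell\ge1$,

$$\varepsilon_\ell=\frac{\varepsilon}{1000}\exp(-\ell/100),\quad\theta_\ell=\frac{1-\varepsilon_\ell}{\sigma},\quad s_\ell=(2+\theta_\ell)s_{\ell-1},\qquad\mu_i=\theta_{\nu(i)+1}s_{\nu(i)}. \tag{4}$$

This schedule does not depend on $n$, and every level-$\ell$ block has $s_I=s_\ell$. Since $\sum_\ell\varepsilon_\ell\le\varepsilon/10$ and $(1-\varepsilon_\ell)\sigma\le2+\theta_\ell\le\sigma$, it is $\varepsilon$-silver and satisfies

$$s_\ell\ge(1-\varepsilon/10)\sigma^\ell,\qquad(2+\theta_\ell)^2\ge5.76. \tag{5}$$

For a block $I$ with last index $e$ and any label $z$, put $S_I(z)=\sum_{i\in I}w_i^IH_{zi}$ and

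$$P_I\triangleq2s_I(\varphi_z-\varphi_e)+\|u_I-y_z\|^2-\|y_e-y_z\|^2-s_I^2\|g_e\|^2-2S_I(z). \tag{6}$$

By (1) and (2), $P_I$ does not depend on $z$. It vanishes on singletons.

**Lemma 4 (Gluing with a remainder).** *Let $A$ have level $\ell\ge1$. Write $m=m(A)$, $e=e(A)$, $s=s_{\ell-1}$, $\theta=\theta_\ell$ and $v_A=\sum_{i\in A^+}w_i^{A^+}(g_i-g_m)$. For all data,*

$$P_A=P_{A^-}+(2+\theta)^2P_{A^+}+\Gamma_A,$$

*where*

$$\Gamma_A=2(2+\theta)S_{A^+}(m)+2(1+3\theta+\theta^2)S_{A^+}(e)+2sH_{em}+(1-2\theta-\theta^2)\|v_A\|^2.$$

The proof is in Appendix C.1. The last coefficient equals $(1/\sigma-\theta)(\sigma+\theta)$. It is zero for the silver schedule and at least $\varepsilon_\ell$ after damping. These squares will absorb the errors caused by omitted inequalities.

### 4.2 The sparse pattern

View the blocks as a binary tree in which each edge is a left or right turn. Fix an integer $J\ge3$.

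- A block $A$ of level $\ell\ge J$ is *thinned* if, for every integer $d$ with $\ell/100\le d\le k-\ell$, at least $0.45d$ of the last $d$ turns leading to $A$ are left turns.
- For a thinned $A$, put $t=\lfloor\ell/2\rfloor$. A descendant $F$ of $A^+$, lying $t$ levels below $A^+$, is *skipped* if at least $0.45t$ of these $t$ turns are right turns.

Let $E_J$ contain $(n,\star)$, all pairs $(\star,i)$, and all pairs $(e(A),m(A))$. For each block $A$ of positive level, also include $(m(A),i)$ and $(e(A),i)$ for $i\in A^+$, with one exception. If $A$ is thinned and $F$ is skipped, include these pairs for $i\in F$ only when $i$ occupies one of the positions $1,2,4,\dots,|F|$ within $F$.

**Lemma 5 (Cost of thinning).** *One has $|E_J|\le n\min\{k+2,J+C\}$. For $0<\varepsilon\le1/2$, there is $J=O(\log(1/\varepsilon))$ such that all data for the schedule* (4) *with $H_{ij}\ge0$ on $E_J$ satisfy*

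$$P_{[n]}\ge-\frac{\varepsilon}{10}s_k^2\|g_n\|^2.$$

*For $\varepsilon=0$, the same inequality holds with any $J>k$.*

The proof is in Appendix C.2.

**Theorem 3 (A sparse proof of the silver rate).** *For $0\le\varepsilon\le1/2$ and every $n=2^k\ge2$, the schedule* (4) *has a certificate of rate $(1+\varepsilon)\rho_k$ with at most $Cn\log\min\{n,1/\varepsilon\}$ hypotheses.*

*Proof.* Take $J$ from Lemma 5 and data with $H_{ij}\ge0$ on $E_J$. Write $s=s_k$ and

$$\mathcal V=\|y_n\|^2+2s\varphi_n+s^2\|g_n\|^2.$$

This has the form of the proximal point potential in [3]. Since $\varphi_n=H_{n\star}\ge0$, equation (6) with $z=\star$ and Lemma 5 give

$$\mathcal V\le\|x_1\|^2-P_{[n]}\le\|x_1\|^2+\tfrac{\varepsilon}{10}\mathcal V.$$

Next, $H_{\star n}\ge0$ gives $2(s-1)\varphi_n\le2(s-1)\langle g_n,y_n\rangle\le\|y_n\|^2+(s-1)^2\|g_n\|^2$. Hence $(4s-2)f_n\le\mathcal V$. By (5), $4s-2\ge(1-\varepsilon/5)/\rho_k$, so

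$$f_n\le\frac{\rho_k\|x_1\|^2}{(1-\varepsilon/10)(1-\varepsilon/5)}\le(1+\varepsilon)\rho_k\|x_1\|^2 .$$

Lemma 1 supplies a certificate supported in $E_J$. ∎

## 5 Conclusion

For the silver schedule at dyadic horizons, sparsification can improve the $O(n\log n)$ hypothesis count only by a constant factor, even with a greatly relaxed target or with lemmas of bounded size. An arbitrarily small fixed damping permits a linear count at almost the same rate. Hypothesis complexity can therefore be much more sensitive to the stepsizes than the rate is, which suggests letting searches for simple proofs perturb the method as well as the target.

## Appendix A. Duality and the main theorem

Fix $0<a<1/\max_i(1+\mu_i)$.

**Proof of Lemma 1.** A certificate clearly implies the stated inequality. For the converse, discard the trivial pairs $(i,i)$. All quantities are linear on the convex cone of pairs consisting of function values and a positive semidefinite Gram matrix of $x_1,g_1,\dots,g_n$.

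The function $ax^2/2$ with $x_1=1$ has distinct nonzero iterates. It gives $H_{ij}=\frac12a(1-a)(x_i-x_j)^2>0$ for all $i\ne j$, so Slater's condition holds. There are therefore multipliers $\lambda_{ij}\ge0$ on $E$ such that $\rho\|x_1\|^2-f_n-\sum\lambda_{ij}H_{ij}$ is nonnegative on the entire cone. Its function-value coefficients must vanish, and its Gram coefficient matrix must be positive semidefinite. ∎

**Proof of Theorem 1.** The upper bound is Theorem 3. For the lower bound, let $\Lambda=\min\{n,1/\varepsilon\}\ge2$ and $K=\lfloor\log\Lambda/(4\log(1/\gamma))\rfloor$. Then $K\le k/4$ and $\gamma^K\ge\max\{\varepsilon,n^{-1/4}\}$. If $\Lambda$ exceeds a suitable absolute constant, then $1\le K\le k-2$ and

$$\tfrac12\sigma^{-2k}\exp(n^{3/4})>\exp(\sqrt n).$$

Theorem 2 then gives $h_\star>Kn/16$.

For bounded $\Lambda$, it suffices to show $h_\star\ge n/2$. Suppose an index $i\in[n]$ occurs in no pair of the support. Take $x_1=0$ and $f_i=g_i=1$, and sample $ax^2/2$ at every other index. All inequalities in the support hold, but $f_n>0$. This contradicts (Proof), so every index occurs. ∎

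## Appendix B. Construction of the runs

### B.1 Splitting scalar runs

Start with the scalar run $z\equiv1$ on $I$ and the partition $\{I\}$. To *split* a piece $A$ into its halves, put $\mu=\mu_{m(A)}$ and modify $z$ as follows:

- keep its values on $A^+$ and after $A$;
- multiply its values on $A^-$ by $-s_{A^+}/\mu$;
- multiply its values before $A$ by $-s_{A^-}s_{A^+}/(\mu s_A)$.

By (3), the new run is constant on each piece, and $y$ vanishes at the end of each piece. The initial point $u$ is multiplied by the last factor above. The two factors are $-\sigma(1+O(\varepsilon))$ and $-(1+O(\varepsilon))$. Choose $\varepsilon_0$ small enough that their absolute values lie in $[1/2,3]$.

In any such run $y_i=r_iz_i$, where $r_i=0$ at the end of a piece and $r_i\ge1$ elsewhere. Splitting never increases $r_i$.

### B.2 Proof of Lemma 2

In this proof, constants in $2^{O(K)}$ may depend on $\eta$. The quantities $H_{ij}$, $\|u\|^2$, $\|g_e\|^2$ and $\|g_j-g_e\|^2$ are linear in the Gram matrix of a run. We write $H_{ij}[G]$, and so on, for their values at an arbitrary symmetric matrix $G$.

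**A base matrix.** Let $I=A_0\supset A_1\supset\dots\supset A_K=\{b\}$ be the chain of blocks in $I$ containing $b$. Let $z^p$ be the scalar run obtained by splitting $A_0,\dots,A_{p-1}$. Set

$$\delta=\eta^2/100,\qquad G_0=\sum_{p=0}^K\delta^pz^p(z^p)^\top .$$

We have $z_e^p=1$, $|z_j^p|\le3^p$ and $u(z^p)^2\le(1+C\varepsilon)^{p+1}\sigma^{2K}$. Summing geometric series gives, for small $\varepsilon_0$,

$$1\le\|g_e\|^2[G_0]\le2,\quad\|g_j-g_e\|^2[G_0]\le\eta^2/3,\quad\|u\|^2[G_0]\le(1+C\varepsilon)\sigma^{2K}\|g_e\|^2[G_0]. \tag{7}$$

If $i,j$ lie in one piece of $z^K$, then $H_{ij}[G_0]=0$. Otherwise, let $A_p$ be the block whose split separates them. The runs $z^0,\dots,z^p$ contribute zero to $H_{ij}$.

If $i\in\{m(A_p),e(A_p)\}$, all later runs have $y_i=0$, so again $H_{ij}[G_0]=0$. Call all remaining pairs *slack*. For a slack pair, $z^{p+1}$ has opposite signs at $i$ and $j$, so

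$$H_{ij}(z^{p+1})=r_i|z_i^{p+1}|\big(|z_i^{p+1}|+|z_j^{p+1}|\big)\ge4^{-K}.$$

By Appendix B.1, $|H_{ij}(z^{p+1+d})|\le9^dH_{ij}(z^{p+1})$. Since $\sum_{d\ge1}(9\delta)^d\le1/2$,

$$H_{ij}[G_0]\ge\tfrac12(\delta/4)^K\qquad\text{for every slack pair.} \tag{8}$$

**A perturbation.** The pair $(m,b)$ has $m=m(A)$ for some $A=A_t$ with $A_{t+1}=A^+$. Put $\mu=\mu_m$. Define scalar runs on $A$ by

$$\alpha=\mathbf 1_{A^-},\qquad\beta=-\mathbf 1_{A^+}+\frac{s_{A^+}-\mu}{w_b^{A^+}}\mathbf 1_{\{b\}}.$$

They satisfy

$$y_m(\alpha)=\mu,\qquad u_A(\alpha)=s_{A^-}+\mu,\qquad y_m(\beta)=u_A(\beta)=-\mu.$$

Extend each $a\in\{\alpha,\beta\}$ to $I$ by using $(u_A(a)/u_A(z^t))z^t$ before $A$ and $(a_{e(A)}/z^t_{e(A)})z^t$ after $A$. The extensions have $y=0$ at the end of every piece of $z^t$. They are constant on the pieces of $z^K$, and their entries have absolute value at most $2^{O(K)}$. Set $G_1=\alpha\beta^\top+\beta\alpha^\top$, so that

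$$H_{ij}[G_1]=(\alpha_i-\alpha_j)y_i(\beta)+(\beta_i-\beta_j)y_i(\alpha).$$

This vanishes if $i,j$ share a piece of $z^K$, if $i$ ends a piece of $z^t$, or if $i,j\in A^+$. The only other nonslack pairs have $i=m$ and $j\in A^+$. For these, $H_{mj}[G_1]=-\mu(1+\beta_j)$, which vanishes unless $j=b$. Thus $H_{ij}[G_1]=0$ on every nonslack pair except $(m,b)$.

Since $\alpha_e=0$, we have $\|g_e\|^2[G_1]=0$. Moreover,

$$\|u\|^2[G_1]=-2\mu(s_{A^-}+\mu)\left(\frac{u_I(z^t)}{u_A(z^t)}\right)^2\le-2^{-O(K)}. \tag{9}$$

**Positive semidefiniteness.** Let $\Delta_p(a)=a_{m(A_p)}-a_{m(A_p)+1}$. This functional vanishes on $z^0,\dots,z^p$, and

$$|\Delta_p(z^{p+1})|\ge2^{-K},\qquad|\Delta_p(z^{p+1+d})|\le3^d|\Delta_p(z^{p+1})|.$$

If $a=\sum_pc_pz^p$ and $Q=2^{K+1}\|a\|_\infty$, it follows that $|c_{p+1}|\le Q+\sum_{d\ge1}3^d|c_{p+1+d}|$. Backward induction gives $|c_p|\le7^{K-p}Q$ for $p\ge1$, while $c_0=a_e-\sum_{p\ge1}c_p$.

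Hence $z^0,\dots,z^K$ form a basis of the sequences that are constant on the $K+1$ pieces of $z^K$. In this basis $G_0=\operatorname{diag}(\delta^p)$, and the entries of $G_1$ have absolute value at most $2^{O(K)}$. The quantities $|H_{ij}[G_1]|$ and $\big|\|g_j-g_e\|^2[G_1]\big|$ are also at most $2^{O(K)}$.

Choose $\xi>0$ small enough, depending only on $\eta$, and let $G=G_0+\xi^KG_1$. Then $G\succeq0$, all slack inequalities hold by (8), and $\|g_j-g_e\|^2[G]\le\eta^2$. Realize $G$ as a Gram matrix and normalize $\|g_e\|=1$. This proves parts 1 and 2. Part 3 follows from (7) and (9). ∎

### B.3 Proof of Lemma 3

**A reference run.** Let $I_1,\dots,I_4$ be the quarters of $B$. Consider five scalar runs from Appendix B.1. Their values for $\varepsilon=0$ are listed below, together with weights $\pi_1,\dots,\pi_5$.

| Blocks split | Values on $I_1,\dots,I_4$ | $u/\sigma^{K+2}$ | Weight |
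|---|---|---|---|
| none | $(1,1,1,1)$ | $1$ | $5/20$ |
| $B$ | $(-\sigma,-\sigma,1,1)$ | $-1$ | $7/20$ |
| $B,B^+$ | $(\sigma,\sigma,-\sigma,1)$ | $1$ | $2/20$ |
| $B,B^-$ | $(\sigma^2,-\sigma,1,1)$ | $1$ | $3/20$ |
| $B,B^-,B^+$ | $(-\sigma^2,\sigma,-\sigma,1)$ | $-1$ | $3/20$ |

Take their orthogonal direct sum, scaling each run by the square root of its weight. Let $a_p$ be the gradient on $I_p$, and put $Y_p=\sigma^{-K}y_{e(I_p)}$. For $\varepsilon=0$,

$$Y_4=0,\quad Y_3=a_4+a_3/\sigma,\quad Y_2=Y_3+a_3+a_2,\quad Y_1=Y_2+a_2+a_1/\sigma.$$

The inner products in this reference run, multiplied by $20$, do not depend on $K$:

| | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $\hat u$ |
|---|---|---|---|---|---|
| $a_1$ | $134+90\sqrt2$ | $-10-12\sqrt2$ | $22+10\sqrt2$ | $-5\sqrt2$ | $32+21\sqrt2$ |
| $a_2$ | $-10-12\sqrt2$ | $50+30\sqrt2$ | $-20-20\sqrt2$ | $-5\sqrt2$ | $8+3\sqrt2$ |
| $a_3$ | $22+10\sqrt2$ | $-20-20\sqrt2$ | $30+10\sqrt2$ | $10-5\sqrt2$ | $2+\sqrt2$ |
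| $a_4$ | $-5\sqrt2$ | $-5\sqrt2$ | $10-5\sqrt2$ | $20$ | $0$ |
| $Y_1$ | $46+37\sqrt2$ | $46+37\sqrt2$ | $-12-3\sqrt2$ | $5\sqrt2$ | $28+19\sqrt2$ |
| $Y_2$ | $10+5\sqrt2$ | $10+5\sqrt2$ | $10+5\sqrt2$ | $10+5\sqrt2$ | $10+5\sqrt2$ |
| $Y_3$ | $-2+7\sqrt2$ | $-20-5\sqrt2$ | $15\sqrt2$ | $15\sqrt2$ | $\sqrt2$ |

**Inserting the gain.** Form the same five runs for the actual schedule. If $B$ is deficient, take a run $\tilde g$ on $I_1$ from Lemma 2 for an omitted forward pair. Let $\omega$ be its last gradient. Replace the fifth scalar run $z$ by the vector run equal to $z_j\tilde g_j$ on $I_1$ and $z_j\omega$ elsewhere. This run still has $y=0$ at the end of each quarter.

The first run contributes $\pi_1s_B$ to $\langle u,g_e\rangle$. We can therefore change $\pi_1$ by $O(\eta+\varepsilon)$ to make $\langle u,g_e\rangle=0$ exactly. Renormalize the weights to sum to one, so that $\|g_e\|=1$.

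The vectors $g_j$ for $j\in I_p$, the vectors $Y_p$, and $\hat u$ are within $O(\eta+\varepsilon)$ of their reference values, uniformly in $j$ and $K$. Only finitely many strict inequalities from the table are used below. Fix $\eta$ and $\varepsilon_1$ small enough to preserve all of them and to keep $\pi_5\ge1/10$.

Part 3 follows from Lemma 2 and Appendix B.1, with $\kappa=\kappa_\eta/20$. For the other parts, we use the representation

$$y_i=\sigma^KY_p+\sum_{t\in I_p}c_tg_t,\qquad c_t\ge0,\quad\sum_tc_t\le s_{I_p}\qquad(i\in I_p). \tag{10}$$

**Part 1.** If $i,j$ share a quarter, only the inserted run can contribute to $H_{ij}$. Its contribution is nonnegative on $E$.

Now let $i\in I_p$ and $j\in I_{p'}$ with $p'\ne p$. The table gives $\langle a_p-a_{p'},a_p\rangle>0$, so $\langle g_i-g_j,g_t\rangle>0$ for $t\in I_p$. By (10), it remains to show that $\langle g_i-g_j,Y_p\rangle\ge0$.

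The table gives strict positivity for $p=1$, $p'\in\{3,4\}$, and for $p=3$, $p'\in\{1,2\}$. In every other case this inner product is exactly zero, because each of the five components has either $Y_p=0$ or $g_i=g_j$.

**Part 2.** The last column gives $\langle\hat u,g_j\rangle>0$ on the first three quarters. On the fourth, $g_j=g_e\perp\hat u$. By (3), it follows that $\langle y_i,\hat u\rangle\ge0$. The bound $\langle g_j,g_e\rangle\ge-3/8$ follows from $5\sqrt2/20<3/8$.

In the table, $\frac{21}{20}a_p-\hat u$ has positive inner product with $a_p$, and also with $Y_p$ when $p\le3$. By (10), $\langle y_i,\hat u\rangle\le\frac{21}{20}\langle g_i,y_i\rangle$.

Finally, consider $\langle y_i,g_e\rangle$. On $I_3\cup I_4$, every term of (10) contributes nonnegatively. On $I_2$,

$$20\sigma^{-K}\langle y_i,g_e\rangle\ge(10+5\sqrt2)-5\sqrt2-O(\eta+\varepsilon)>0.$$

On $I_1$, the vector $u-y_i$ is a nonnegative combination of gradients from $I_1$. These have negative inner product with $g_e$, while $\langle u,g_e\rangle=0$. Hence $\langle y_i,g_e\rangle\ge0$ there too. ∎

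## Appendix C. Sparse certificate proofs

### C.1 Proof of Lemma 4

Write $v=v_A$, $\mu=\theta s$ and $D_A=s^2(\|g_m\|^2-\|g_e\|^2)$. By (1) and (2),

$$u_{A^+}=y_m-\mu g_m,\qquad y_m-y_e=(s+\mu)g_m+v,\qquad\varphi_m-\varphi_e=\langle g_m,y_m-y_e\rangle-H_{em}. \tag{11}$$

Substituting these into (6) for $A^+$, with $z=m$ and then $z=e$, gives

$$D_A-\|v\|^2-2\mu\langle v,g_m\rangle=P_{A^+}+2S_{A^+}(m)+2sH_{em}, \tag{12}$$

$$D_A+\|v\|^2+2s\langle v,g_m\rangle=P_{A^+}+2S_{A^+}(e). \tag{13}$$

Next use $z=m$ for all three blocks. Since $S_A(m)=S_{A^-}(m)+S_{A^+}(m)$,

$$\begin{aligned}P_A-P_{A^-}-P_{A^+}&=2(s+\mu)(\varphi_m-\varphi_e)+(s^2-\mu^2)\|g_m\|^2+\big(s^2-(2s+\mu)^2\big)\|g_e\|^2\\&=(1+\theta)(3+\theta)D_A+2(s+\mu)\big(\langle v,g_m\rangle-H_{em}\big).\end{aligned}$$

Eliminate $D_A$ and $\langle v,g_m\rangle$ using $(2+\theta)$ times (12) plus $(1+3\theta+\theta^2)$ times (13). This gives the stated identity. ∎

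### C.2 Proof of Lemma 5

**Counting pairs.** The pairs involving $\star$ and the pairs $(e(A),m(A))$ number $2n$. Each level contributes at most $n$ further pairs, so $|E_J|\le(k+2)n$.

By Hoeffding's inequality [6], the fraction of binary words of length $d$ with fewer than $0.45d$ copies of a given letter is at most $\exp(-d/200)$. Hence a level $\ell\ge J$, with $t=\lfloor\ell/2\rfloor$, contributes at most

$$n\Big(\sum_{d\ge\ell/100}\exp(-d/200)+\exp(-t/200)+\ell\,2^{-(\ell-1-t)}\Big)$$

pairs. The three terms account for blocks that are not thinned, descendants that are not skipped, and positions retained in skipped descendants. They are summable over $\ell$, so $|E_J|\le(J+C)n$.

If $J>k$, no block is thinned, and Lemma 4 gives $P_{[n]}\ge0$. From now on assume $\varepsilon>0$ and $J\le k$.

**Weights and deficits.** Define $W_{[n]}=1$, $W_{A^-}=W_A$ and $W_{A^+}=(2+\theta_{\ell(A)})^2W_A$, where $\ell(A)$ is the level of $A$. All sums below run over blocks of positive level. Lemma 4 gives

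$$W_IP_I=\sum_{A\subseteq I}W_A\Gamma_A. \tag{14}$$

In the notation of that lemma, set

$$X_A=S_{A^+}(m)_-+S_{A^+}(e)_-,\qquad Z_A=|S_{A^+}(m)|+|S_{A^+}(e)|+sH_{em}+\|v_A\|^2,$$

$$T_A=\sum_{B\subseteq A}W_BZ_B,\qquad\mathcal X=\sum_AW_AX_A,\qquad\mathcal Z=\sum_A\varepsilon_{\ell(A)}W_AZ_A.$$

Here $H_{em}\ge0$, and $X_A=0$ unless $A$ is thinned. The first two coefficients of $\Gamma_A$ lie in $[2,5]$, and the last lies in $[\varepsilon_{\ell(A)},1]$. Thus $|\Gamma_A|\le5Z_A$ and $\Gamma_A\ge\varepsilon_{\ell(A)}Z_A-6X_A$. In particular,

$$P_{[n]}\ge\mathcal Z-6\mathcal X. \tag{15}$$

It remains to bound the total deficit $\mathcal X$.

**Gradients and distances.** Adding $\theta$ times (13) to (12) gives $|D_A|\le|P_{A^+}|+2Z_A$. By (14), $W_A|D_A|\le5T_A$. Put $U_I=W_Is_I^2\|g_{e(I)}\|^2$. Then

$$U_{A^+}=U_A,\qquad U_{A^-}=\frac{U_A}{(2+\theta)^2}+W_AD_A\le\frac{U_A}{5.76}+5T_A. \tag{16}$$

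Let $A$ have level $\ell$, and let $B\subseteq A$ have positive level. By (16), $U_{B^-}\le U_A+5\ell T_A$. Also $W_B\ge W_A$ and $W_B\|v_B\|^2\le T_A$. Equation (11) therefore gives

$$W_A\|y_{m(B)}-y_{e(B)}\|^2\le C\ell(U_A+T_A).$$

Every index of $A$ reaches $e(A)$ in at most $\ell$ moves of the form $m(B)\to e(B)$ with $B\subseteq A$. Hence $d_A\triangleq\max_{i,j\in A}\|y_i-y_j\|$ satisfies

$$W_Ad_A^2\le C\ell^3(U_A+T_A). \tag{17}$$

**The omitted inequalities.** Let $A$ be thinned, with level $\ell$ and $t=\lfloor\ell/2\rfloor$. Let $\mathcal C(A)$ consist of the blocks $B$ of positive level that are initial segments of its skipped descendants $F$, including $B=F$. The right halves $B^+$ partition each such $F$ with its first index removed.

On $B^+$, the weights $w^{A^+}$ and $w^{B^+}$ agree, except that the former may be larger at the last index. That index is a retained position, as is the first index of $F$. Thus, for $z\in\{m(A),e(A)\}$,

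$$S_{A^+}(z)\ge\sum_{B\in\mathcal C(A)}S_{B^+}(z).$$

By (1), $H_{zi}=H_{zp}+H_{pi}+\langle g_p-g_i,y_z-y_p\rangle$ for every label $p$. Taking $p=m(B)$ and summing gives

$$S_{B^+}(z)=s_{B^+}H_{z,m(B)}+S_{B^+}(m(B))-\langle v_B,y_z-y_{m(B)}\rangle.$$

The pair $(z,m(B))$ is retained, so

$$X_A\le2\sum_{B\in\mathcal C(A)}\big(X_B+d_A\|v_B\|\big). \tag{18}$$

Put $q=0.91$, and note that $2\cdot5.76^{-0.45}<q$. By the definition of skipping, each $B\in\mathcal C(A)$ has $W_A/W_B\le(q/2)^t$. Since $|\mathcal C(A)|\le\ell2^t$, the Cauchy–Schwarz inequality gives

$$\sqrt{W_A}\sum_{B\in\mathcal C(A)}\|v_B\|\le\sqrt{\ell q^tT_A}. \tag{19}$$

Multiply (18) by $W_A$ and sum over thinned blocks. Each $B$ has at most one ancestor per level. The terms containing $X_B$ therefore total at most $2\mathcal X\sum_{\ell\ge J}(q/2)^{\lfloor\ell/2\rfloor}$. This is at most $\mathcal X/2$ once $J$ exceeds an absolute constant. Using (17) and (19) for the other terms yields

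$$\mathcal X\le C\sum_{A\text{ thinned}}\ell(A)^2q^{\ell(A)/4}(U_A+T_A). \tag{20}$$

**Summing over thinned blocks.** Let $\tau(A',A)$ count the left turns from an ancestor $A'$ to $A$. Iterating (16) gives

$$U_A+T_A\le5.76^{-\tau([n],A)}U_{[n]}+29\sum_{A'\supseteq A}5.76^{-\tau(A',A)}T_{A'}. \tag{21}$$

Fix $A'$ of level $\ell+d$ with $d\ge0$. We claim that

$$\sum_{\substack{A\subseteq A'\text{ thinned}\\ \ell(A)=\ell}}5.76^{-\tau(A',A)}\le(2/q)^{\ell/100}q^d. \tag{22}$$

If $d\ge\ell/100$, the definition of thinning bounds the sum by $2^d\,5.76^{-0.45d}\le q^d$. Otherwise the trivial bound $2^d$ suffices.

Now $\frac14\ln(1/q)-\frac1{100}\ln(2/q)>0.0157$ and $\ln(1/q)>0.09$. Hence, for every $\ell'$,

$$\sum_{\ell\le\ell'}\ell^2q^{\ell/4}(2/q)^{\ell/100}q^{\ell'-\ell}\le C\exp(-0.015\ell').$$

Combining this with (20)–(22) gives

$$\mathcal X\le C\exp(-0.015k)U_{[n]}+C\sum_{A':\,\ell(A')\ge J}\exp(-0.015\ell(A'))T_{A'}.$$

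After expanding $T_{A'}$, the coefficient of $W_BZ_B$ is at most

$$C\exp\big(-0.015\max\{J,\ell(B)\}\big)\le C\exp(-J/200)\exp(-\ell(B)/100).$$

By the definition of $\varepsilon_\ell$ and the assumption $k\ge J$,

$$\mathcal X\le C\exp(-J/200)\big(U_{[n]}+\mathcal Z/\varepsilon\big).$$

Take $J=\lceil200\ln(C'/\varepsilon)\rceil$ with a sufficiently large absolute constant $C'$. Then $6\mathcal X\le\mathcal Z+\frac\varepsilon{10}U_{[n]}$. Since $U_{[n]}=s_k^2\|g_n\|^2$, inequality (15) completes the proof. ∎
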